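\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\di}{\mathrm d}
\newcommand{\vol}{\mathrm{vol}_g}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Rem}{\mathrm{Rem}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\epi}{epi}

\begin{document}

\title[Sharp asymptotics of the intrinsic graph Laplacian]{Sharp asymptotics of the intrinsic graph Laplacian with Gaussian kernel on manifolds with kinks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pal and Tewodrose found the leading term of the intrinsic Gaussian operator at directionally differentiable Lipschitz kinks. Under the same assumptions, we identify their error term up to an explicit remainder, for which we obtain optimal rates. The main step is a two-sided formula for the excess of the intrinsic distance over the ambient one, valid at every Lipschitz border point. It shows that the bending of geodesics around the border has a cubic effect, whose leading coefficient we compute. At smooth boundary points we obtain an expansion to all orders, and show that it can contain logarithms and exponents with arbitrarily large denominators.
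\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Graph Laplacians approximate differential operators on a manifold from a random sample. At the border, the approximation is affected in two ways. The sample fills only part of a small ball, and, if the weights are built from the geodesic distance, shortest paths may have to bend around the border. This paper measures both effects beyond the leading order.

Let $M$ be a smooth manifold with kinks in the sense of \cite{PT}, so that near a border point $M$ is modeled on the epigraph of a continuous function. We assume that $M$ has dimension $d\ge2$ and carries a $\cC^2$ metric $g$ with geodesic distance $\di$. For independent samples $X_i$ with density $p$, the intrinsic graph Laplacian
\[
L_{n,t}f(x)=\frac1{nt^{d/2+1}}\sum_{i=1}^n e^{-\di(x,X_i)^2/t}\,(f(x)-f(X_i))
\]
converges almost surely, as $n\to\infty$, to the intrinsic Gaussian operator
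\[
L_tf(x)=\frac1{t^{d/2+1}}\int_M e^{-\di(x,\cdot)^2/t}\,(f(x)-f)\,p\,d\vol .
\]
Unless stated otherwise, $p\in\cC^2(M)$ and $f\in\cC^3(M)\cap L^1(M,p\,\vol)$.

A border point $x$ is called Lipschitz if the function defining the epigraph is Lipschitz. It is called LCDD if this function also has one-sided directional derivatives at $x$; this includes $\cC^1$ boundary points. Put $c_\ell=\frac12\Gamma(\frac{\ell+1}2)$. At an LCDD point, the main theorem of Pal and Tewodrose \cite[Theorem 1.1]{PT} gives
\begin{equation}\label{eq:PT}
L_tf(x)=-\frac{c_d}{\sqrt t}\Big(p(x)\,\partial_{v_g(x)}f(x)+\Err(t)\Big)-c_{d+1}\Big(p(x)A_gf(x)+[p,f]_g(x)\Big)+O(\sqrt t),
\end{equation}
with $\Err(t)=o(1)$. Here $\partial_{v_g(x)}f(x)$, $A_gf(x)$ and $[p,f]_g(x)$ are the integrals of $d_xf(\theta)$, $\frac12\mathrm{Hess}_xf(\theta,\theta)$ and $d_xf(\theta)\,d_xp(\theta)$ over the inward unit vectors $\theta$ at $x$. Under a second order condition, called LTCDD, they also bound $\Err(t)$ by a multiple of $\sqrt t$. In both cases the unknown quantity $\Err(t)/\sqrt t$ can be as large as the constant term, so \eqref{eq:PT} determines only the coefficient of $t^{-1/2}$.

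More is known for kernels built from an ambient Euclidean distance. Boundaries and several kinds of singularities are studied in \cite{CL,BQWZ,AA,ART}. Vaughn, Berry and Antil \cite{VBA} obtain second order expansions up to a smooth boundary. Brosse and Dalalyan \cite{BD} obtain two-term expansions of Gaussian convolutions near smooth corners, including a curvature correction. The bending of geodesics plays no role for such kernels. For the intrinsic kernel, isolated singularities are considered in \cite{Pal}, and we know of no result at kinks that goes beyond \cite{PT}.

To state our results, fix a Lipschitz border point $x$. As in \cite[Section 4.2]{PT}, extend $g$ across the border and use exponential coordinates $z=(w,z_d)\in\R^{d-1}\times\R$ centered at $x$. The Lipschitz and LCDD properties are preserved by $\cC^1$ changes of coordinates (\cite[Section 3.2]{PT}, see also \cite{HMT}). So, for a suitable orthonormal basis of $T_xM$, the manifold coincides near $0$ with
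\[
\Omega=\epi\gamma=\{z_d\ge\gamma(w)\},
\]
where $\gamma:\R^{d-1}\to\R$ is $\Lambda$-Lipschitz, $\Lambda\ge1$ and $\gamma(0)=0$. Define
\begin{gather*}
m(w,s)=\max_{s\le\tau\le1}\frac{\gamma(\tau w)}\tau-\gamma(w),\qquad
Q(w)=\int_0^1\frac{m(w,s)^3}{(1-s)^2}\,ds,\\
D(t)=\frac1{t^{d/2+2}}\int_{\R^{d-1}}e^{-|w|^2/t}\,|w|\,Q(w)\,dw .
\end{gather*}
With a light source at $x$, the number $m(w,s)\ge0$ is the height of the shadow cast above $w$ by the part of the border lying over the segment $[sw,w]$.

If $x$ is LCDD, let $a(w)=\lim_{r\downarrow0}\gamma(rw)/r$, so that $\epi a$ is the tangent cone. Set $u=\gamma-a$, $\hat w=(w,a(w))\in T_xM$, and
\[
H_t=\frac1{t^{d/2+1}}\int_{\R^{d-1}}e^{-|\hat w|^2/t}\,u(w)\,\hat w\,dw,\qquad
R(t)=\frac1{t^{d/2+1}}\int_{\R^{d-1}}e^{-|w|^2/2t}\,u(w)^2\,dw .
\]
Since $m$ is unchanged when $\gamma$ is replaced by $u$, the quantities $H_t$, $R(t)$ and $D(t)$ are respectively of degree one, two and three in $u$. We write $B_r$ for the ball of radius $r$ about $0$ in $\R^{d-1}$, and $\sigma$ for the surface measure on $\Sp^{d-2}$.

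Our first result identifies the error in \eqref{eq:PT}.

\begin{theorem}\label{th:1}
Let $x$ be an LCDD border point. Then, as $t\downarrow0$,
\begin{equation}\label{eq:main}
L_tf(x)=-\frac{c_d}{\sqrt t}\,p(x)\,\partial_{v_g(x)}f(x)-c_{d+1}\Big(p(x)A_gf(x)+[p,f]_g(x)\Big)+p(x)\,d_xf(H_t)+\Rem(t),
\end{equation}
where $\Rem(t)=O\big(\sqrt t+R(t)+D(t)\big)$. Moreover, for $\alpha\in(0,1]$:
\begin{enumerate}
\item The quantities $H_t$, $R(t)$, $D(t)$ are always $o(t^{-1/2})$. If $u(w)=O(|w|^{1+\alpha})$, then $\Rem(t)=O(t^{\alpha-1/2})$.
\item If $\int_{B_r}|u|=O(r^{d+\alpha})$, then $H_t=O(t^{\frac{\alpha-1}2})$ and
\[
\Rem(t)=O\big(t^{\frac{\alpha-1}2+\frac\alpha{2d}}\,|\log t|\big).
\]
For every $d$ and $\alpha$ this rate is attained, logarithm included.
\item If $r^{-2}u(rw)\to\frac12|w|^2\kappa(w/|w|)$ in $L^1_{\rm loc}(\R^{d-1})$ as $r\downarrow0$, then $\Rem(t)\to0$ and
\[
H_t\longrightarrow H:=\frac{c_{d+1}}2\int_{\Sp^{d-2}}\kappa(\theta)\,\frac{\hat\theta}{|\hat\theta|^{d+2}}\,d\sigma(\theta).
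\]
\end{enumerate}
\end{theorem}

In case (3) we get $\Err(t)=-c_d^{-1}p(x)\,d_xf(H)\sqrt t+o(\sqrt t)$. Thus, under the Neumann condition $\partial_{v_g(x)}f(x)=0$, the quantity $L_tf(x)$ has a limit, and this limit contains a drift along $H$. The vector $H$ is a signed, vector-valued version of the total slicewise curvature of \cite{PT}. At smooth corners and for the Euclidean kernel, a correction of this type is contained in \cite{BD}. The hypothesis of (3) holds as soon as $u=O(|w|^2)$ and $\gamma$ has a second directional derivative in almost every direction. Some uniformity in the direction is needed: Section \ref{sec:horn} shows that the LTCDD condition alone does not imply $\Err(t)=O(\sqrt t)$.

Our second result isolates the effect of the intrinsic distance. For a small neighborhood $U$ of $x$ in $M$, define the ambient operator
\[
\tilde L_tf(x)=\frac1{t^{d/2+1}}\int_Ue^{-|z|^2/t}\,(f(x)-f)\,p\,d\vol .
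\]
For a Euclidean domain this is the extrinsic operator, up to an exponentially small error. We write $b_\pm=\max(\pm b,0)$, and $c,c',C$ denote positive constants.

\begin{theorem}\label{th:2}
Let $x$ be any Lipschitz border point.
\begin{enumerate}
\item For all $z=(w,\gamma(w)+y)\in M$ close enough to $x$,
\[
\frac{S(z)}{5(1+\Lambda^2)}\le\di(x,z)^2-|z|^2\le2S(z),\qquad\text{where}\quad S(z)=\int_0^1\frac{(m(w,s)-y)_+^2}{(1-s)^2}\,ds .
\]
\item If $f\in L^1(M,p\,\vol)$ is Lipschitz near $x$, then
\[
|L_tf(x)-\tilde L_tf(x)|\le CD(t)+O(e^{-c/t}).
\]
If $p(x)>0$ and $f=|z|$ near $x$, then $L_tf(x)-\tilde L_tf(x)\ge cD(c't)-O(e^{-c/t})$.
\item Suppose that $x$ is LCDD and that, for some $\alpha>0$, we have $|\partial_ru(r\theta)|\le Cr^\alpha$ for all $\theta\in\Sp^{d-2}$ and a.e.\ small $r$. Then $D(t)=O(t^{(3\alpha-1)/2})$. If also
$\chi(\theta)=\lim_{r\downarrow0,\,\theta'\to\theta}r^{-1-\alpha}u(r\theta')$
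exists for $\sigma$-a.e.\ $\theta$, then
\[
L_tf(x)=\tilde L_tf(x)+t^{\frac{3\alpha-1}2}\big(p(x)\,d_xf(W)+o(1)\big),
\]
where
\[
W=b_\alpha\,c_{d+2+3\alpha}\int_{\Sp^{d-2}}\frac{\chi_-(\theta)^3}{1+|\nabla a(\theta)|^2}\,\frac{\hat\theta\,d\sigma(\theta)}{|\hat\theta|^{d+3+3\alpha}},\qquad
b_\alpha=\frac{\alpha^3(5+7\alpha)}{3(1+2\alpha)(1+3\alpha)(2+3\alpha)}.
\]
\end{enumerate}
\end{theorem}

For instance, at a boundary point of a $\cC^{1,\alpha}$ Euclidean domain, the intrinsic and extrinsic operators differ by $o(1)$ if $\alpha>1/3$. The example $\gamma(w)=-(w_1)_+^{4/3}$ shows that this fails for $\alpha=1/3$. Curved cones, pyramids and corners, convex or not, correspond to $\alpha=1$, and there (3) expresses $L_tf(x)$ by explicit integrals up to $o(t)$. Consider a planar corner whose sides leave $x$ with unit tangents $T_i$ and curvatures $\kappa_i$, counted positively when the side bends into the domain. Then our formulas read
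\[
H=\tfrac14(\kappa_1T_1+\kappa_2T_2),\qquad W=\tfrac1{40}\big((\kappa_1)_-^3\,T_1+(\kappa_2)_-^3\,T_2\big).
\]

Our third result concerns smooth data. We call $x$ a right-angled corner if some chart centered at $x$ identifies $M$ locally with $[0,\infty)^k\times\R^{d-k}$, and $g(x)$ with the Euclidean scalar product. Every smooth boundary point is of this kind, with $k=1$.

\begin{theorem}\label{th:3}
Let $g,p,f$ be smooth, and let $x$ be a smooth boundary point or a right-angled corner. There are rational numbers $q_i\uparrow\infty$ and polynomials $P_i$ such that, for every $N\ge1$,
\[
L_tf(x)=\sum_{q_i\le N}t^{q_i}P_i(\log t)+o(t^N)\qquad\text{as }t\downarrow0 .
\]
Integer powers of $\sqrt t$ do not suffice, even for smooth Euclidean domains. For each even $n\ge2$ the power $t^{\frac{3n-1}2+\frac1{2n}}$ occurs for some domain in $\R^3$, and $t^{23/4}\log t$ occurs for some domain in $\R^4$.
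\end{theorem}

Geodesics of a manifold with boundary solve an obstacle problem \cite{ABB}, and they may leave and rejoin a smooth boundary infinitely often \cite{AB}. Our proofs work with their energy and do not require a description of the geodesics themselves. We add nothing to \cite{PT} at interior points, where $\Err$ vanishes, or at cusps.

\section{Euclidean models}\label{sec:euclid}

In this section $\Omega=\epi\gamma$ carries the Euclidean metric. We let $\rho_0(z)$ be the geodesic distance in $\Omega$ from $0$ to $z$, and we estimate the excess $E(z)=\rho_0(z)^2-|z|^2$. Distances may be computed with $H^1$ curves, since such a curve can be shifted slightly along $e_d$ and replaced by an inscribed polygon.

\subsection{An obstacle problem on the interval}
For a Lipschitz function $\phi$ on $[0,1]$ with $\phi(0),\phi(1)\le0$, set
\[
\cE(\phi)=\min\Big\{\int_0^1\dot h^2\,ds:\ h\in H^1_0(0,1),\ h\ge\phi\Big\}.
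\]
It is classical that the minimizer is the least concave majorant $\phi^*$ of $\phi_+$. Indeed, $\phi^*$ is Lipschitz and vanishes at $0$ and $1$, and $-\ddot\phi^*$ is a nonnegative measure carried by $\{\phi^*=\phi\}$. Hence $\int\dot\phi^*(\dot h-\dot\phi^*)\ge0$ for every competitor $h$.

\subsection{Reduction to a vertical slice}
The number $\rho_0(z)^2$ is the least energy of a curve $[0,1]\to\Omega$ from $0$ to $z$. Writing the curve as $sz+v(s)$ gives
\begin{equation}\label{eq:var}
E(z)=\min\Big\{\int_0^1|\dot v|^2\,ds:\ v\in H^1_0((0,1);\R^d),\ sz+v(s)\in\Omega\text{ for all }s\Big\}.
\end{equation}
We decompose $v=(\bar v,v_d)\in\R^{d-1}\times\R$. The next lemma says that going around an obstacle, instead of over it, reduces the excess by at most a fixed factor.

\begin{lemma}\label{lem:slice}
For $z=(w,z_d)\in\Omega$, let $\phi_z(s)=\gamma(sw)-sz_d$. Then
\[
(1+\Lambda^2)^{-1}\cE(\phi_z)\le E(z)\le\cE(\phi_z).
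\]
\end{lemma}

\begin{proof}
If $h\in H_0^1$ and $h\ge\phi_z$, then $v=he_d$ is admissible in \eqref{eq:var}. Conversely, an admissible $v$ satisfies
\[
sz_d+v_d\ge\gamma(sw+\bar v)\ge\gamma(sw)-\Lambda|\bar v|.
\]
So $h=v_d+\Lambda|\bar v|\in H^1_0$ lies above $\phi_z$, and $\dot h^2\le(1+\Lambda^2)|\dot v|^2$.
\end{proof}

\subsection{The size of the excess}
For $0<\tau\le1$ we have
\[
|\gamma(\tau w)/\tau-\gamma(w)|\le(1/\tau-1)|\gamma(\tau w)|+|\gamma(\tau w)-\gamma(w)|\le2\Lambda|w|(1-\tau).
\]
Therefore
\begin{equation}\label{eq:m}
m(w,s)\le2\Lambda|w|(1-s),\qquad S(z)\le4\Lambda^2|w|^2,\qquad Q(w)\le4\Lambda^3|w|^3 .
\end{equation}

\begin{proposition}\label{prop:excess}
For every $z=(w,\gamma(w)+y)\in\Omega$,
\[
\frac{S(z)}{4(1+\Lambda^2)}\le E(z)\le S(z).
\]
\end{proposition}

\begin{proof}
By Lemma \ref{lem:slice}, it is enough to show that $S(z)/4\le\cE(\phi_z)\le S(z)$. Consider the nonincreasing function
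\[
\mu(s)=(m(w,s)-y)_+=\max_{s\le\tau\le1}\big(\phi_z(\tau)/\tau\big)_+ .
\]

\textbf{Step 1.} For the upper bound, set $G(s)=\int_0^s\mu(\tau)(1-\tau)^{-2}d\tau$ and $h=(1-s)G$. By \eqref{eq:m}, $G=O(|\log(1-s)|)$, so $h\in H^1_0$. Since $\mu$ is nonincreasing,
\[
h(s)\ge(1-s)\,\mu(s)\,\frac s{1-s}\ge\phi_z(s).
\]
Integrating the identity $\dot h^2=(1-s)^2\dot G^2-\frac d{ds}\big((1-s)G^2\big)$ gives $\int\dot h^2=S(z)$.

\textbf{Step 2.} For the lower bound, let $h\in H^1_0$ with $h\ge\phi_z$. Put $\ell=1/s-1\in[0,\infty)$ and $\eta(\ell)=h(s)/s$, so that $\eta(0)=0$. As $h(s)^2/s\to0$ when $s\downarrow0$,
\[
\int_0^\infty\eta'(\ell)^2\,d\ell=\int_0^1\Big(\dot h-\frac hs\Big)^2ds=\int_0^1\Big(\dot h^2-\frac d{ds}\frac{h^2}s\Big)ds=\int_0^1\dot h^2\,ds .
\]
Moreover $\int_0^\ell|\eta'|\ge\max_{[0,\ell]}\eta\ge\mu(s)$, and $|d\ell|/\ell^2=|ds|/(1-s)^2$. Hardy's inequality now gives
\[
S(z)\le\int_0^\infty\Big(\frac1\ell\int_0^\ell|\eta'|\Big)^2d\ell\le4\int_0^1\dot h^2\,ds.\qedhere
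\]
\end{proof}

\begin{remark}
The computation in Step 1 is a form of the known fact that the identity minus Hardy's averaging operator is unitary on $L^2(0,\infty)$, see \cite{BHS}.
\end{remark}

\section{Asymptotic behavior of the intrinsic Gaussian operator}

In this section we prove parts (1) and (2) of Theorem \ref{th:2}, and the expansion \eqref{eq:main}. We first localize, then compare $L_t$ with $\tilde L_t$, and finally expand $\tilde L_t$. We write $\rho(z)=\di(x,z)$.

\subsection{Localisation}
Since $p$ and $fp$ are integrable, the complement of a neighborhood of $x$ contributes $O(e^{-c/t})$ to $L_tf(x)$. Changing $U$ has the same effect on $\tilde L_tf(x)$. We may thus take
\[
U=\{(w,\gamma(w)+y):\ |w|<\delta,\ 0\le y<2\Lambda\delta\}
\]
with $\delta$ small. Setting $K_t(z)=e^{-|z|^2/t}-e^{-\rho(z)^2/t}$, we get
\begin{equation}\label{eq:diff}
L_tf(x)-\tilde L_tf(x)=\frac1{t^{d/2+1}}\int_UK_t\,(f-f(x))\,p\,d\vol+O(e^{-c/t}).
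\end{equation}

\subsection{Exponential coordinates}
The exponential map of a $\cC^2$ metric is a local $\cC^1$ diffeomorphism. The Jacobi equation gives $g_{ij}(z)=\delta_{ij}+O(|z|^2)$ and the Gauss lemma $g_z(z,\cdot)=\langle z,\cdot\rangle$. Thanks to the latter, the metric changes the excess only by a relative error.

\begin{lemma}\label{lem:gauss}
As $z\to0$ in $\Omega$, we have $\rho(z)^2-|z|^2=(1+O(|z|^2))\,E(z)$.
\end{lemma}

\begin{proof}
By Proposition \ref{prop:excess} and \eqref{eq:m}, $\rho_0(z)\le C|z|$. So both $\rho(z)$ and $\rho_0(z)$ can be computed with curves $\xi$ from $0$ to $z$ satisfying $|\xi|\le C|z|$. For such a curve, let $A=\frac d{ds}|\xi|$ and write $|\dot\xi|^2=A^2+B^2$. Then, almost everywhere, $|\dot\xi|_g^2=A^2+\lambda B^2$ with $\lambda=1+O(|z|^2)$.

The function $\Phi(\lambda)=\sqrt{A^2+\lambda B^2}-A$ is nonnegative, nondecreasing and concave on $[0,\infty)$. Hence
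\[
\min(1,\lambda)\,\Phi(1)\le\Phi(\lambda)\le\max(1,\lambda)\,\Phi(1).
\]
Integrate along $\xi$, use $\int A=|z|$, and take the infimum over $\xi$. This gives
\[
\rho-|z|=(1+O(|z|^2))(\rho_0-|z|).
\]
The same relation then holds between $\rho+|z|$ and $\rho_0+|z|$, and we multiply the two.
\end{proof}

Together with Proposition \ref{prop:excess}, this proves Theorem \ref{th:2}(1). In particular $K_t\ge0$ on $U$. Where $K_t\ne0$, we have $y<2\Lambda|w|$ by \eqref{eq:m}, and so
\begin{equation}\label{eq:shadow}
|w|\le|z|\le\rho(z)\le C|w|.
\end{equation}
By the mean value theorem,
\[
\frac{\rho^2-|z|^2}t\,e^{-\rho^2/t}\le K_t\le\frac{\rho^2-|z|^2}t\,e^{-|z|^2/t}.
\]
The integral of $S(w,\gamma(w)+y)$ over $y\ge0$ is $Q(w)/3$. Therefore, for $|w|<\delta$,
\begin{equation}\label{eq:kernel}
\frac ct\,e^{-C|w|^2/t}\,Q(w)\le\int_0^{2\Lambda\delta}K_t(w,\gamma(w)+y)\,dy\le\frac Ct\,e^{-|w|^2/t}\,Q(w).
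\end{equation}
By \eqref{eq:m}, the region $|w|\ge\delta$ contributes $O(e^{-c/t})$ to $D(t)$. Inserting \eqref{eq:shadow} and \eqref{eq:kernel} in \eqref{eq:diff} proves both inequalities of Theorem \ref{th:2}(2).

\subsection{Euclidean calculation}
Assume now that $x$ is LCDD. Then $a$ is $\Lambda$-Lipschitz and positively homogeneous of degree one. The cone $\epi a$ agrees with the inward sector up to a null set \cite[Propositions 2.11 and 2.13]{PT}.

\begin{proposition}\label{prop:ambient}
The expansion \eqref{eq:main} holds for $\tilde L_tf(x)$ with remainder $O(\sqrt t+R(t))$.
\end{proposition}

\begin{proof}
Taylor's formula along geodesics gives $(f(x)-f)\,p\sqrt{\det g}=F_1+F_2+O(|z|^3)$, where
\[
F_1(z)=-p(x)\,d_xf(z),\qquad F_2(z)=-\tfrac12p(x)\,\mathrm{Hess}_xf(z,z)-d_xf(z)\,d_xp(z).
\]
With $\Psi=e^{-|z|^2/t}(F_1+F_2)$, it follows that
\[
t^{d/2+1}\tilde L_tf(x)=\int_{\epi a}\Psi\,dz-\int_{\R^{d-1}}\int_{a(w)}^{\gamma(w)}\Psi\,dz_d\,dw+O(t^{(d+3)/2}).
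\]
Since $\int_0^\infty e^{-r^2}r^\ell dr=c_\ell$, polar coordinates show that the first integral produces the first two terms of \eqref{eq:main}.

For $t\le1$ we have $|\partial_{z_d}\Psi|\le Ce^{-|w|^2/2t}$, and $|u(w)F_2(\hat w)|\le C(u^2+|w|^4)$. Hence
\[
-\int_{a(w)}^{\gamma(w)}\Psi\,dz_d=p(x)\,e^{-|\hat w|^2/t}\,u(w)\,d_xf(\hat w)+O\big((u^2+|w|^4)\,e^{-|w|^2/2t}\big).
\]
After integration in $w$ and division by $t^{d/2+1}$, this is $p(x)\,d_xf(H_t)+O(R(t)+\sqrt t)$.
\end{proof}

\subsection{Conclusion}
Proposition \ref{prop:ambient} and Theorem \ref{th:2}(2) give \eqref{eq:main}, with
\begin{equation}\label{eq:rem}
\Rem(t)=L_tf(x)-\tilde L_tf(x)+O(\sqrt t+R(t))=O(\sqrt t+R(t)+D(t)).
\end{equation}

\section{Refined estimates}

Here we prove the estimates (1)--(3) of Theorem \ref{th:1}, and Theorem \ref{th:2}(3). The optimality claim is proved in Section \ref{sec:bumps}. Recall that $u$ is $2\Lambda$-Lipschitz and that
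\begin{equation}\label{eq:psi}
m(w,s)=\max_{[s,1]}\psi_w-\psi_w(1),\qquad\text{where }\psi_w(\tau)=u(\tau w)/\tau .
\end{equation}

\subsection{Pointwise control of the border}
Let $\epsilon(r)=\sup_{0<|w|\le r}|u(w)|/|w|\le2\Lambda$. The functions $u(r\,\cdot)/r$ are uniformly Lipschitz and tend to $0$ pointwise, so $\epsilon(r)\to0$ as $r\downarrow0$. By \eqref{eq:m} and \eqref{eq:psi},
\begin{equation}\label{eq:min}
m(w,s)\le2\Lambda|w|\min\big(1-s,\epsilon(|w|)\big).
\end{equation}
It follows that $Q(w)\le C|w|^3\epsilon(|w|)^2$. After rescaling $w$ by $\sqrt t$, we obtain
\begin{align*}
\sqrt t\,|H_t|&\le C\int e^{-|w|^2}|w|^2\,\epsilon(\sqrt t|w|)\,dw,\\
\sqrt t\,\big(R(t)+D(t)\big)&\le C\int e^{-|w|^2/2}\,(|w|^2+|w|^4)\,\epsilon(\sqrt t|w|)^2\,dw .
\end{align*}
Both integrals tend to $0$ by dominated convergence, and the second is $O(t^\alpha)$ if $\epsilon(r)\le Cr^\alpha$. This proves Theorem \ref{th:1}(1).

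\subsection{Control of the border in the mean}\label{sec:mean}
Assume that $\int_{B_r}|u|\le Cr^{d+\alpha}$ for small $r$. Since $|u|\le2\Lambda|w|$, this holds for all $r>0$. If $|u(w)|=\lambda$, then $|u|\ge\lambda/2$ on the ball about $w$ of radius $\lambda/(4\Lambda)\le|w|/2$. So $\lambda^d\le C|w|^{d+\alpha}$, and
\begin{equation}\label{eq:u2}
\epsilon(r)\le Cr^{\alpha/d},\qquad\int_{B_r}u^2\le Cr^{d+1+\alpha+\alpha/d}.
\end{equation}

On $[s,1]$, the values of $\psi_w$ cover an interval of length $m(w,s)$, and $|\dot\psi_w(\tau)|\le4\Lambda|w|/\tau$. Thus
\[
\frac{m(w,s)^2}4\le\int_s^1|\psi_w\dot\psi_w|\,d\tau\le4\Lambda|w|\int_s^1\frac{|u(\tau w)|}{\tau^2}\,d\tau .
\]
Since $\int_{B_r}|u(\tau w)|\,dw\le C\tau^{1+\alpha}r^{d+\alpha}$, we deduce that
\[
\int_{B_r}m(w,s)^2\,dw\le Cr^{d+1+\alpha}(1-s).
\]
We bound the third factor $m$ in $Q$ by \eqref{eq:min}. For all $r>0$, this gives
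\begin{equation}\label{eq:Q}
\int_{B_r}Q\le Cr^{d+2+\alpha}\int_0^1\frac{\min(1-s,r^{\alpha/d})}{1-s}\,ds\le Cr^{d+2+\alpha+\alpha/d}\,(1+|\log r|).
\end{equation}
Split $\R^{d-1}$ along the spheres of radii $2^j\sqrt t$, $j\ge0$. The hypothesis, \eqref{eq:u2} and \eqref{eq:Q} then yield
\[
H_t=O\big(t^{\frac{\alpha-1}2}\big),\qquad R(t)=O\big(t^{\frac{\alpha-1}2+\frac\alpha{2d}}\big),\qquad D(t)=O\big(t^{\frac{\alpha-1}2+\frac\alpha{2d}}|\log t|\big).
\]
These are the bounds in Theorem \ref{th:1}(2).

\subsection{The constant term}
The hypothesis of Theorem \ref{th:1}(3) implies that of (2) with $\alpha=1$, so $\Rem(t)\to0$. With $r=\sqrt t$,
\begin{equation}\label{eq:Ht}
H_t=\int_{\R^{d-1}}e^{-|\hat w|^2}\,r^{-2}u(rw)\,\hat w\,dw .
\end{equation}
For all $A,r>0$ we have $\int_{B_A}r^{-2}|u(rw)|\,dw\le CA^{d+1}$. The tails of the integral \eqref{eq:Ht} are therefore uniformly small, and we may pass to the limit. In polar coordinates the limit is $H$. This proves Theorem \ref{th:1}(3).

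\subsection{The contribution of bending geodesics}
Assume that $|\partial_ru(r\theta)|\le Cr^\alpha$. For small $w$ we then have $|\dot\psi_w(\tau)|\le C|w|^{1+\alpha}\tau^{\alpha-1}$, so $m(w,s)\le C|w|^{1+\alpha}(1-s)$. Hence $Q(w)\le C|w|^{3+3\alpha}$ and $D(t)=O(t^{(3\alpha-1)/2})$. Proposition \ref{prop:excess} also gives, for small $w$,
\begin{equation}\label{eq:dom}
E(w,\gamma(w)+y)\le C|w|^{2+2\alpha}\,1_{\{y\le C|w|^{1+\alpha}\}}.
\end{equation}

Now assume that $\chi$ exists almost everywhere, and extend it to a function homogeneous of degree $1+\alpha$. By Rademacher's theorem, the next lemma applies to almost every $w$.

\begin{lemma}\label{lem:limit}
Let $w\ne0$ be such that $\chi(w)$ exists and $a$ is differentiable at $w$, and let $y>0$. Set
\[
z_r=(rw,\gamma(rw)+r^{1+\alpha}y),\qquad\phi_{w,y}(s)=\chi(w)(s^{1+\alpha}-s)-sy,\qquad\nu=(-\nabla a(w),1).
\]
Then $r^{-2-2\alpha}E(z_r)\to\cE(\phi_{w,y})/|\nu|^2$ as $r\downarrow0$.
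\end{lemma}

\begin{proof}
Write $\phi=\phi_{w,y}$ and $u_r=r^{-1-\alpha}u(r\,\cdot)$. Replace $v$ by $r^{1+\alpha}v$ in \eqref{eq:var}. Then $r^{-2-2\alpha}E(z_r)$ is the minimum of $\int|\dot v|^2$ over the $v\in H^1_0$ such that, for all $s$,
\begin{equation}\label{eq:constraint}
v_d\ge\frac{a(sw+r^\alpha\bar v)-a(sw)}{r^\alpha}+u_r(sw+r^\alpha\bar v)-s\,u_r(w)-sy .
\end{equation}

\textbf{Step 1.} We prove the lower bound. By \eqref{eq:dom}, the minimizers are bounded in $H^1_0$. Along a sequence realizing the lower limit, we may assume that they converge weakly and uniformly to some $v$. For $s>0$, the function $a$ is differentiable at $sw$ with gradient $\nabla a(w)$. Passing to the limit in \eqref{eq:constraint} gives $\nu\cdot v\ge\phi$. The lower limit is therefore at least $\int|\dot v|^2\ge\cE(\phi)/|\nu|^2$.

\textbf{Step 2.} We prove the upper bound. For $\eta>0$, take
\[
v=\phi^*\,\nu/|\nu|^2+\eta\min(s,1-s)\,e_d .
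\]
The quotient $\bar v/s$ is bounded. Write $sw+r^\alpha\bar v=s(w+r^\alpha\bar v/s)$, and use the homogeneity of $a$ and the identity $u_r(s\,\cdot)=s^{1+\alpha}u_{rs}$. The right-hand side of \eqref{eq:constraint} becomes
\[
\nabla a(w)\cdot\bar v+\phi(s)+s\,o(1),
\]
uniformly in $s\in(0,1]$. On the other hand,
\[
\nu\cdot v-\phi=\phi^*-\phi+\eta\min(s,1-s)\ge cs
\]
for some $c>0$, because $\phi^*\ge\phi$ and $\phi^*(1)-\phi(1)=y>0$. So $v$ is admissible for small $r$. As $\eta\downarrow0$, its energy tends to $\cE(\phi)/|\nu|^2$.
\end{proof}

\begin{lemma}\label{lem:b}
We have $\int_0^\infty\cE(\phi_{w,y})\,dy=b_\alpha\,\chi_-(w)^3$.
\end{lemma}

\begin{proof}
Let $K=\chi_-(w)$. If $y\ge K$, then $\phi_{w,y}\le0$ and its energy vanishes. If $0<y<K$, then $\phi=\phi_{w,y}$ is concave. In this case $\phi^*$ equals $\phi$ on an interval $[0,\tau]$, and then follows the tangent line through $(1,0)$. The tangency condition is
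\[
y=K\big(1-(1+\alpha)\tau^\alpha+\alpha\tau^{1+\alpha}\big),\qquad\text{so that}\quad|dy|=K\alpha(1+\alpha)\,\tau^{\alpha-1}(1-\tau)\,d\tau .
\]
The derivative $\dot\phi^*$ has mean zero, and differs from $K(1+\alpha)(\tau^\alpha-s^\alpha)_+$ by a constant. Hence
\[
\cE(\phi)=K^2\alpha^2\Big(\frac{2(1+\alpha)}{1+2\alpha}\,\tau^{1+2\alpha}-\tau^{2+2\alpha}\Big).
\]
Integrating over $\tau\in(0,1)$, we find
\[
\int_0^K\cE(\phi_{w,y})\,dy=\frac{K^3\alpha^3}{2+3\alpha}\Big(\frac{2(1+\alpha)^2}{(1+2\alpha)(1+3\alpha)}-\frac13\Big)=b_\alpha K^3.\qedhere
\]
\end{proof}

We can now finish the proof of Theorem \ref{th:2}(3). In \eqref{eq:diff}, put $r=\sqrt t$ and $z=z_r$, so that $dz=r^{d+\alpha}dw\,dy$. By Lemmas \ref{lem:gauss} and \ref{lem:limit}, for almost every $(w,y)$,
\[
r^{-2\alpha}K_t(z_r)\to e^{-|\hat w|^2}\,\frac{\cE(\phi_{w,y})}{1+|\nabla a(w)|^2},\qquad\frac{f(z_r)-f(x)}r\to d_xf(\hat w).
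\]
By \eqref{eq:shadow} and \eqref{eq:dom}, when $z_r\in U$ the product of these two quantities is bounded in absolute value by $Ce^{-|w|^2}|w|^{3+2\alpha}1_{\{y\le C|w|^{1+\alpha}\}}$. Dominated convergence and Lemma \ref{lem:b} give
\[
r^{1-3\alpha}\big(L_tf(x)-\tilde L_tf(x)\big)\to p(x)\,b_\alpha\int_{\R^{d-1}}e^{-|\hat w|^2}\,\frac{\chi_-(w)^3}{1+|\nabla a(w)|^2}\,d_xf(\hat w)\,dw .
\]
In polar coordinates, the right-hand side is $p(x)\,d_xf(W)$.

\begin{remark}
Suppose that, near $0$, $\gamma$ is obtained by maxima and minima from finitely many $\cC^3$ functions $\gamma_i$ vanishing at $0$. For smooth $g$, this covers corners, reentrant corners and pyramids. Then $u=O(|w|^2)$. Moreover $u(r\theta)=\frac12r^2\kappa(\theta)+O(r^3)$, unless two distinct forms $d_0\gamma_i$, $d_0\gamma_j$ differ by at most $Cr$ at $\theta$. These exceptional directions have measure $O(r)$, so \eqref{eq:Ht} gives $H_t=H+O(\sqrt t)$. Thus \eqref{eq:main} holds with $H$ in place of $H_t$ and with remainder $O(\sqrt t)$.

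For a.e.\ $r$ we also have $\partial_r\gamma(r\theta)=\gamma(r\theta)/r+O(r)$, since each $\gamma_i$ has this property. So Theorem \ref{th:2}(3) applies with $\alpha=1$, $\chi=\kappa/2$ and $b_1=1/15$.
\end{remark}

\section{Expansions to all orders}

This section establishes the expansion in Theorem \ref{th:3}. We leave exponential coordinates and work in a smooth chart in which $M$ is $P=[0,\infty)^k\times\R^{d-k}$ and $g(0)$ is Euclidean. We still write $\rho(z)=\di(x,z)$.

\subsection{Approximation of the distance}
Kurdyka and Orro \cite{KO} approximate the geodesic distance of a subanalytic set by a subanalytic function, up to a factor close to one. We need an approximation to arbitrary order at $x$. We obtain it from the classical projection iteration for variational inequalities \cite{LS}. For the basic properties of semialgebraic sets, see \cite{BCR}.

\begin{proposition}\label{prop:semi}
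For each $N\ge1$ there are $\delta>0$ and a semialgebraic function $\rho_N\ge0$ on $P_\delta=\{z\in P:|z|<\delta\}$ such that $\rho(z)^2=\rho_N(z)^2+O(|z|^{N+2})$.
\end{proposition}

\begin{proof}
Let $r=|z|>0$ be small. We use the Hilbert space of $H^1$ curves $\xi:[0,1]\to\R^d$ with $\xi(0)=0$, with norm $\|\xi\|=\|\dot\xi\|_{L^2}\ge\sup|\xi|$. The curves in $P$ that end at $z$ form a closed convex set $\cK_z$. Let $\Pi$ be the nearest point projection onto $\cK_z$, and let $\xi_0(s)=sz$.

\textbf{Step 1.} Let $G$ be the Taylor polynomial of $g$ of degree $N$, and put $J(\xi)=\int_0^1G_\xi(\dot\xi,\dot\xi)\,ds$. By the direct method, $J$ has a minimizer $\xi^*$ on $\cK_z\cap\{\|\xi\|\le2r\}$. On this set $J(\xi)=(1+O(r))\|\xi\|^2$, so comparison with $\xi_0$ gives $\|\xi^*\|=(1+O(r))r$. For the same reason, $\rho(z)^2$ is the minimum of the $g$-energy on this set. Hence
\[
\rho(z)^2=J(\xi^*)+O(r^{N+3}).
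\]

\textbf{Step 2.} Define $T\xi\in H^1_0$ by
\[
\frac d{ds}T\xi=(I-G_\xi)\dot\xi+\frac12\int_0^s(\nabla G)_\xi(\dot\xi,\dot\xi)\,d\tau+\text{constant},
\]
where $(\nabla G)(\dot\xi,\dot\xi)$ is the vector with entries $(\partial_iG)(\dot\xi,\dot\xi)$. An integration by parts shows that $dJ(\xi)h=2\langle\xi-T\xi,h\rangle$ for all $h\in H^1_0$. Since $G_0=I$, the map $T$ is $Cr$-Lipschitz on $\{\|\xi\|\le3r\}$.

The constraint $\|\xi\|\le2r$ is inactive at $\xi^*$, and $\xi_0$ is orthogonal to $H^1_0$. Minimality therefore gives
\[
\langle\xi^*-\xi_0-T\xi^*,\xi-\xi^*\rangle\ge0\qquad\text{for all }\xi\in\cK_z,
\]
that is, $\xi^*=\Pi(\xi_0+T\xi^*)$. Define $\xi_{j+1}=\Pi(\xi_0+T\xi_j)$. We have $\|\xi_0-\xi^*\|^2=\|\xi^*\|^2-r^2\le r^2$, and $\Pi$ is $1$-Lipschitz. By induction, $\|\xi_j\|\le3r$ and $\|\xi_j-\xi^*\|\le(Cr)^jr$. Consequently $J(\xi_N)=J(\xi^*)+O(r^{N+2})$. We set $\rho_N(z)=J(\xi_N)^{1/2}$ and $\rho_N(0)=0$.

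\textbf{Step 3.} It remains to see that $\rho_N$ is semialgebraic. Call a family of continuous curves indexed by $z$ \emph{tame} if the curves are piecewise polynomial, with bounded degree and a bounded number of pieces, and if their breakpoints and coefficients are semialgebraic in $z$. The family $\xi_0$ is tame. The map $T$ preserves tameness, since it involves only sums, products, derivatives and primitives.

The projection $\Pi$ acts on $\xi_0+T\xi_j$ one coordinate at a time; this is where the right angles are used. It leaves the last $d-k$ coordinates unchanged. It replaces each of the first $k$ coordinates $b$ by $b+\phi^*$, where $\phi=-b$ and $\phi^*$ is the majorant from Section \ref{sec:euclid}.

Suppose that $\phi$ is tame. Since $\phi^*(s)$ is the supremum of the values at $s$ of the chords of $\phi_+$, the Tarski--Seidenberg theorem shows that it is semialgebraic in $(z,s)$. By cell decomposition, the sets $\{s:\phi^*(s)>\phi(s)\}$ have a bounded number of components, with endpoints semialgebraic in $z$. The function $\phi^*$ is affine on each component and equals $\phi$ elsewhere, so it is tame. By induction $\xi_N$ is tame. Finally, $J(\xi_N)$ is a polynomial in the breakpoints and coefficients of $\xi_N$, hence is semialgebraic.
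\end{proof}

\subsection{Conclusion}
We use the following theorem of Comte, Lion and Rolin \cite{CLR}, see also \cite{CM}. The fiberwise integral of a globally subanalytic function, when it exists, is a polynomial in globally subanalytic functions of the parameter and in logarithms of positive such functions.

Let $F_N$ be the Taylor polynomial of degree $N$ of $(f(x)-f)\,p\sqrt{\det g}$, so that $F_N(0)=0$. For small $\delta$, both $\rho$ and $\rho_N$ are comparable to $|z|$ on $P_\delta$, and
\[
|e^{-\rho^2/t}-e^{-\rho_N^2/t}|\le Ct^{-1}|z|^{N+2}e^{-c|z|^2/t}.
\]
Set $V(r)=\int_{P_\delta\cap\{\rho_N\le r\}}F_N\,dz$. By localisation and Fubini's theorem,
\begin{equation}\label{eq:layer}
L_tf(x)=\frac1{t^{d/2+1}}\int_0^\infty2se^{-s^2}\,V(s\sqrt t)\,ds+O(t^{(N-1)/2}).
\end{equation}

The theorem just quoted applies to $V$. A globally subanalytic function of one variable is a convergent Puiseux series near $0^+$. So, for small $r$, $V(r)$ is a polynomial in $\log r$ whose coefficients are convergent Puiseux series. Moreover, $V$ is bounded and $V(r)=O(r^d)$. Hence there is $\eta>0$ such that, on all of $(0,\infty)$, the function $V$ differs by $O(r^{d+N+1+\eta})$ from a finite linear combination of terms $r^q(\log r)^j$ with rational $q\in[d,d+N+1]$.

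Integrating term by term in \eqref{eq:layer}, we express $L_tf(x)$ as a finite combination of terms $t^q(\log t)^j$ with $q$ rational, up to $O(t^{(N-1)/2})$. The terms with $q<(N-1)/2$ are uniquely determined by $L_tf(x)$, so they do not change when $N$ increases. Since $N$ is arbitrary, the expansion follows.

\section{Examples}

In all the examples, $M=\epi\gamma$ has the Euclidean metric, $x=0$ and $f(z)=z_1$. The density $p$ is smooth, compactly supported, and equal to a positive constant near $0$. We describe $\gamma$ near $0$ and cut it off smoothly further away. We write $\asymp$ for comparability up to positive constants.

\subsection{The optimal remainder}\label{sec:bumps}
Let $r_j=4^{-j}$ and $\epsilon_j=r_j^{\alpha/d}$. For large $j_0$, set
\[
\gamma(w)=\sum_{j\ge j_0}\big(\epsilon_jr_j-|w-r_je_1|\big)_+ .
\]
The supports are disjoint, $\gamma$ is $1$-Lipschitz, $a=0$, and $\int_{B_r}|u|=O(r^{d+\alpha})$.

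Take $w=r\theta$ with $|\theta-e_1|\le\epsilon_j/2$ and $(1+2\epsilon_j)r_j\le r\le2r_j$. Then $\gamma(w)=0$ and $\gamma(r_j\theta)\ge\epsilon_jr_j/2$. So $m(w,s)\ge\epsilon_jr_j/2$ for $s\le r_j/r$, and
\[
Q(w)\ge\Big(\frac{\epsilon_jr_j}2\Big)^3\frac{r_j}{r-r_j}.
\]
The integral of $Q$ over these points $w$ is at least $c\,r_j^{d+2}\epsilon_j^{d+1}|\log\epsilon_j|$. Also $Q=0$ on $\{w_1\le0\}$, so the integrand in \eqref{eq:diff} is nonnegative. Choosing $j$ with $r_j\asymp\sqrt t$ and using \eqref{eq:kernel}, we obtain
\[
L_tf(0)-\tilde L_tf(0)\ge c\,t^{\frac{\alpha-1}2+\frac\alpha{2d}}|\log t|.
\]
By Section \ref{sec:mean}, $\sqrt t+R(t)$ is negligible in comparison. In view of \eqref{eq:rem}, the rate in Theorem \ref{th:1}(2) is attained. Note that the logarithm is absent for the ambient operator.

\subsection{An LTCDD point with a large error}\label{sec:horn}
Let $d=3$. Set $\gamma(w)=\big(w_1^{5/4}-|w_2-2w_1^{5/4}|\big)_+$ for $w_1>0$, and $\gamma(w)=0$ otherwise. This function is Lipschitz and vanishes near $0$ on every ray. All its first and second directional derivatives at $0$ are therefore zero. So $0$ is LTCDD in the sense of \cite[Definition 2.1]{PT}, with zero slicewise curvature.

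However, $\int\gamma\,dw_2=w_1^{5/2}$. Hence $H_t\cdot e_1\asymp t^{-1/4}$, and Theorem \ref{th:1}(2) applies with $\alpha=1/2$. We conclude that
\[
L_tf(0)\asymp t^{-1/4},\qquad|\Err(t)|\asymp t^{1/4}.
\]
Either sign of $\Err(t)$ can be obtained by changing $f$ to $-f$. The proof of \cite[Theorem 1.1(3)]{PT} uses a Taylor expansion of $\gamma$ that is uniform in the direction, and this example shows that some such uniformity has to be assumed.

\subsection{Fractional powers and logarithms}
Let $n\ge2$ be even, and let $h\ge0$ be a homogeneous polynomial of degree $n$ in $(w_2,\dots,w_{d-1})$. Take $\gamma(w)=h(w)-w_1^{n+1}$. Then
\[
m(w,s)=\max_{s\le\tau\le1}\big[(1-\tau^n)\,w_1^{n+1}-(1-\tau^{n-1})\,h(w)\big].
\]
Since $1-\tau^{n-1}\le1-\tau^n\le2(1-\tau^{n-1})$, we have $m=0$ unless $h<2w_1^{n+1}$, which forces $w_1>0$. In that case $m\le n(1-s)w_1^{n+1}$. If $h<\frac12w_1^{n+1}$, then also $m\ge\frac12(1-s)w_1^{n+1}$. Thus
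\[
c\,w_1^{3n+3}\,1_{\{h<w_1^{n+1}/2\}}\le Q(w)\le C\,w_1^{3n+3}\,1_{\{h<2w_1^{n+1}\}}.
\]
Put $r=\sqrt t$ and apply \eqref{eq:diff} and \eqref{eq:kernel}. Up to exponentially small terms, $L_tf(0)-\tilde L_tf(0)$ lies between two expressions of the form
\[
C_1\,r^{3n-1}\int_{\{h(w)<C_2rw_1^{n+1}\}}e^{-C_3|w|^2}\,w_1^{3n+4}\,dw,\qquad C_i>0 .
\]
For $d=3$ and $h=w_2^n$, the integral is $\asymp r^{1/n}$. For $d=4$, $n=4$ and $h=w_2^2w_3^2$, it is $\asymp r^{1/2}|\log r|$, because the Gaussian measure of $\{|w_2w_3|<\epsilon\}$ is $\asymp\epsilon|\log\epsilon|$ for small $\epsilon$. In these two cases we get, respectively,
\begin{equation}\label{eq:frac}
L_tf(0)-\tilde L_tf(0)\asymp t^{\frac{3n-1}2+\frac1{2n}},\qquad L_tf(0)-\tilde L_tf(0)\asymp t^{23/4}|\log t| .
\end{equation}

On the other hand, up to an exponentially small error,
\[
r\,\tilde L_tf(0)=-p(0)\int_{\R^{d-1}}\int_0^\infty w_1\,e^{-|w|^2-(y+\gamma(rw)/r)^2}\,dy\,dw .
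\]
The right-hand side is smooth in $r$ at $r=0$, since $\gamma(rw)/r=\int_0^1\nabla\gamma(srw)\cdot w\,ds$. So the expansion of $\tilde L_tf(0)$ contains only integer powers of $\sqrt t$. The terms in \eqref{eq:frac} must therefore appear, with nonzero coefficients, in the expansion of $L_tf(0)$. This completes the proof of Theorem \ref{th:3}.

\end{document}
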